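\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand\E{\mathbf{E}}
\renewcommand\P{\mathbf{P}}
\newcommand\1{\mathbf{1}}
\newcommand\sA{\mathsf{A}}
\newcommand\sB{\mathsf{B}}
\newcommand\sD{\mathsf{D}}
\newcommand\cS{\mathcal{S}}
\newcommand\cG{\mathcal{G}}
\newcommand\cE{\mathcal{E}}
\newcommand\cost{\operatorname{cost}}
\newcommand\Var{\operatorname{Var}}
\newtheorem{prop}{Property}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}

\title{Random Generation of Independent Sets at Every Fugacity\\
in Preferential Attachment Graphs of Exponent at Most $2+1/m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On general graphs of large degree, sampling independent sets from the hard-core
distribution is hard beyond a small fugacity. Experiments of Varloot, Bu\v{s}i\'c and
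Bouillard suggest that some scale-free networks have no such barrier.

We prove this for affine preferential attachment graphs with $m\ge2$ edges per vertex and
degree exponent $2<\tau\le2+1/m$, a range that includes Price's model. The local limit has
a unique Gibbs measure at every fugacity. For every fixed fugacity, with high probability
over the graph, simulated annealing with Glauber dynamics gives a polynomial-time
approximate sampler and an FPRAS for the partition function. The degree of the polynomial
depends on the fugacity.

The range is nearly optimal for uniqueness: if $m\ge3$ and $\tau>2+1/(m-1)$, uniqueness
fails at all large fugacities. This includes the Barab\'asi--Albert model with $m\ge3$.
The Barab\'asi--Albert model with $m=2$ remains open.
\end{abstract}

\section{Introduction}

An \emph{independent set} of a graph is a set of pairwise non-adjacent vertices. The
hard-core distribution with fugacity $\lambda>0$ gives such a set $I$ the probability
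\[
\pi_\lambda(I)=\lambda^{|I|}/Z_\lambda .
\]
It models a lattice gas, and also the active links of a wireless network under CSMA. In
scheduling and optimization one wants $\lambda$ large, since $\pi_\lambda$ then favours
sets of nearly maximum size.

This is the difficult regime. At maximum degree $\Delta$, sampling is tractable below the
uniqueness threshold of the regular tree, which is about $e/\Delta$ \cite{W06}, and
intractable above it unless $\mathrm{NP}=\mathrm{RP}$ \cite{S10,SS14}. Without a degree
bound, there are algorithms below a threshold given by the connective constant
\cite{SSSY17}, for small $\lambda$ on planar graphs \cite{GZ26}, and for
$\lambda=O(1/\sqrt d)$ on $G(n,d/n)$ \cite{Sch26}. Spatial mixing on Poisson trees is
studied in \cite{DHM15}. All fugacities can be reached on some bipartite expanders
\cite{NP26}.

Varloot, Bu\v{s}i\'c and Bouillard \cite{VBB15} combined coupling from the past
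\cite{PW96} with Huber's bounding chain \cite{H04}, skipping the events that leave this
chain unchanged. They analysed the star graph at large $\lambda$. They also observed that
their sampler stays fast up to $\lambda=100$ on Barab\'asi--Albert graphs \cite{BA99} with
$100$ vertices. This raises the question of whether the hubs of a scale-free network can
remove the phase transition altogether. The connective constant is of no help here, since
it is unbounded on these graphs. As far as we know, no polynomial-time sampler at large
fugacity was available for preferential attachment graphs other than trees.

Our main result is that hubs do remove the transition when the degree distribution is heavy
enough. Let each new vertex bring $m\ge2$ edges, and let $\tau$ be the degree exponent.
Suppose that $2<\tau\le2+1/m$. Then the local limit of the graph has a unique Gibbs measure
for every $\lambda$ (Theorem~\ref{thm:unique}). For every fixed $\lambda$, with high
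probability, annealed Glauber dynamics samples $\pi_\lambda$ approximately in polynomial
time (Theorem~\ref{thm:sample}). The endpoint $\tau=2+1/m$ is Price's model \cite{P76}. The
result holds for every $m$, although the local limit has minimum degree $m$, and the
$m$-regular tree loses uniqueness near $\lambda=e/m$. Conversely, if $m\ge3$ and
$\tau>2+1/(m-1)$, uniqueness fails for all large $\lambda$ (Theorem~\ref{thm:non}).

The main new step is an explicit supersolution of the linearized tree recursion. It is
built from the effect of changing the birth time of a vertex, and its verification uses
only the monotonicity of the recursion. This is why the value of $\lambda$ plays no role.
The other tools have precedents. We rely on the P\'olya urn and P\'olya point tree
descriptions of \cite{BBCS14,GHHR22}, which were applied to the ferromagnetic Ising model
in \cite{HR25}. Comparing two independent samples goes back to van den Berg \cite{vdB93};
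see \cite{GS26} for a recent use of equilibrium disagreements in sampling. Our canonical
paths use the encoding idea of \cite{JS89} and a depth-first order as in \cite{BKMP05}.
Annealing from weak Poincar\'e inequalities follows \cite{HMRW24}.

We do not settle the Barab\'asi--Albert case $m=2$, $\tau=3$ used in the experiments of
\cite{VBB15}. Our sampler is approximate, and its exponent depends on $\lambda$. For the
exact method of \cite{VBB15} we prove less: when $\tau\le2+1/m$, a linear number of events
determines all but an arbitrarily small expected fraction of an exact sample
(Corollary~\ref{cor:cftp}).

Section~\ref{sec:pa} presents the graph and its local limit. Section~\ref{sec:tree}
contains the supersolution and the two theorems on the tree. Section~\ref{sec:ind} turns
them into algorithms, and Section~\ref{sec:concl} concludes.

\section{Preferential Attachment}\label{sec:pa}

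Throughout, $m\ge2$ is an integer and $c>0$. We write
\[
\eta=c/m,\qquad \chi=c/(m+c).
\]

\subsection{The Model}

The graph $G_n$ starts with vertices $1$ and $2$ joined by $m$ edges, which we regard as
sent by $2$. Each vertex $v=3,\dots,n$ then sends $m$ edges, one at a time. An edge ends at
$u<v$ with probability proportional to $\deg(u)-m+c$, where $\deg(u)$ is the current
degree. The degree exponent is $\tau=2+c/m$. Price's model is $c=1$, and the
Barab\'asi--Albert model is $c=m$. Our positive results assume $c\le1$.

\subsection{P\'olya Urns}

\begin{prop}[\cite{BBCS14}; {\cite[Chapter 5]{vdH24}}]\label{p:urn}
Let $\psi_1=1$, and let $\psi_j\sim\mathrm{Beta}(c,(j-1)(m+c)-m)$, $j\ge2$, be independent.
Put $R_v=\prod_{j=v+1}^n(1-\psi_j)$ and $\varphi_v=\psi_vR_v$. Given $\psi$, let all edges
be independent, each edge sent by $v$ ending at $u<v$ with probability $\varphi_u/R_{v-1}$.
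The resulting graph has the law of $G_n$.
\end{prop}

Note that $\varphi_1+\dots+\varphi_v=R_v$ and $R_n=1$. Define
\[
\Gamma_v=(m+c)v\psi_v,\qquad \theta_v=n\varphi_v,\qquad
\theta^*_v=\theta_v\1_{v\le n/2},\qquad s_v=1/R_{v-1},
\]
with $s_1=1$. The $\theta_v$ have average $1$. A vertex is \emph{$\delta$-tame} if
$v\ge\delta n$ and $\theta_v\le1/\delta$.

\begin{prop}\label{p:weights}
Let $c\le1$. For almost every $\psi$, the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $R_v/(v/n)^\chi\to1$ uniformly over $v\ge\log n$. The empirical law of
$(v/n,\Gamma_v)$ converges to $\mathrm{Unif}(0,1)\otimes\mathrm{Gamma}(c)$.
\item[(b)] The averages of $s_v^2$ and of $(\theta_v-\theta_v^*)^2$ are eventually bounded
by deterministic constants. For each $\kappa>0$, the quantity
$\frac mn\sum_v(\theta_v+s_v)^2e^{-\kappa\theta^*_v}$ is eventually at most a deterministic
constant $A(\kappa)\ge1$. The $\limsup$ of the contribution of the vertices that are not
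$\delta$-tame tends to $0$ with $\delta$, at a deterministic rate.
\end{enumerate}
\end{prop}

\begin{proof}
The variables $\log(1-\psi_j)+\chi/j$ are independent, with mean and variance $O(j^{-2})$.
Hence $k^\chi\prod_{j=2}^k(1-\psi_j)$ has a positive limit almost surely. This gives the
first claim. It also gives $s_v\le2(n/v)^\chi$, except for finitely many $v$, for which
$s_v=O(n^\chi)$. As $2\chi<1$, the $s_v^2$ are uniformly integrable.

The $\Gamma_v$ are independent, converge in law to $\mathrm{Gamma}(c)$, and have bounded
moments. The law of large numbers gives the rest of (a). It also bounds the average of
$(\theta_v-\theta_v^*)^3$, since $\theta_v\le\Gamma_v$ for $v>n/2$. Finally,
$\theta^2e^{-\kappa\theta}$ is bounded, and at most $2\delta n$ vertices are not
$\delta$-tame. This proves (b).
\end{proof}

\subsection{The P\'olya Point Tree}

We measure birth times by $r=(v/n)^{1-\chi}$, so that small values of $r$ are old.

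\begin{define}[P\'olya point tree]
Each node has a birth time $r\in(0,1]$, a kind $(j,q)$, and an independent strength
$\Gamma\sim\mathrm{Gamma}(q)$. Its children are:
\begin{itemize}
\item $j$ \emph{old} children, of kind $(m,c+1)$, born at independent times $rU^{1/\eta}$
with $U$ uniform on $(0,1)$;
\item \emph{young} children, of kind $(m-1,c)$, born at the points of a Poisson process on
$(r,1)$ with constant intensity $\Gamma/r$.
\end{itemize}
The root has kind $(m,c)$ and birth time $U^{1-\chi}$.
\end{define}

The graph $G_n$ converges locally in probability to this tree
\cite[Theorem 1.5, model (D)]{GHHR22}.

For $c\le1$, the offspring law can also be read from Property~\ref{p:weights}(a). For a
$\delta$-tame vertex $v$ we have, uniformly,
\begin{equation}\label{eq:dict}
\theta_v=(1+o(1))\frac{\Gamma_v}{(m+c)r},\qquad s_v=(1+o(1))\,r^{-\eta}.
\end{equation}
An edge sent by $v$ ends at or before $u$ with probability $R_u/R_{v-1}$. This gives the
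birth time of an old child, and the bias by $\varphi_u$ turns $\mathrm{Gamma}(c)$ into
$\mathrm{Gamma}(c+1)$. Each edge of each $u>v$ ends at $v$ independently, with probability
$\theta_vs_u/n=O(1/n)$. This gives the Poisson process of young children. We use the limits
in \eqref{eq:dict} to define $\theta$, $\theta^*$, $s$ and tameness on the tree.

\section{Correlation Decay}\label{sec:tree}

In this section, constants may depend on $m$, $c$ and $\lambda$. They never depend on a
birth time or a depth.

\subsection{Messages}

Let $f(z)=\log(1+\lambda e^{-z})$ and $w=f(0)$. In a finite rooted tree, let $e^{-h_v}$ be
the probability that $v$ is unoccupied in the hard-core model on its own subtree. The
\emph{messages} $h_v\in[0,w]$ satisfy
\[
h_v=f\Big(\sum_{u\text{ child of }v}h_u\Big).
\]
Fixing the configuration at depth $k+1$ gives each node at depth $k$ the message $0$ or
$w$. More generally, we allow arbitrary messages in $[0,w]$ at depth $k$. As $f$ is
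decreasing, the extreme values at the top node come from the constant assignments $0$ and
$w$. Their difference $\Delta_k$ is nonincreasing in $k$.

For a descendant $u$ of the top node $o$, let $J_u(y)$ be $|\partial h_o/\partial h_u|$
evaluated at $h_u=y$. It does not depend on the subtree of $u$. We put $J_o=1$.

\begin{prop}\label{p:path}
Let $o=v_0,\dots,v_d=u$ be the path to $u$. For $i<d$ let $\lambda_i=\lambda e^{-H_i}$,
where $H_i$ is the sum of the messages of the children of $v_i$ other than $v_{i+1}$. Let
$Z_i$ be the partition function of the path $v_i,\dots,v_d$ with fugacities
$\lambda_i,\dots,\lambda_{d-1},e^y-1$. Then
\[
J_u(y)=\frac{e^y\,\lambda_0\cdots\lambda_{d-1}}{Z_0Z_1},
\qquad\text{and}\qquad J_u(y)\le(1+\lambda)^3J_u(y')\quad\text{for }y,y'\in[0,w].
\]
\end{prop}

\begin{proof}
With $Z_{d+1}=1$, we have
$|\partial h_{v_i}/\partial h_{v_{i+1}}|=\lambda_iZ_{i+2}/Z_i$, and the product telescopes.
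Each of $e^y$, $Z_0$ and $Z_1$ varies by a factor of at most $1+\lambda$ on $[0,w]$.
\end{proof}

\subsection{Aging}

We identify a finite signed measure on $[0,\infty)$ with its distribution function.
\emph{In this subsection and the next, products involving measures are convolutions.} For a
measure $\mu$ and a function $g$, we write $(\mu g)(z)=\int_{[0,z]}g(z-y)\mu(dy)$. The unit
$1$ is the point mass at $0$, so the tail of a law $P$ is $\bar P=1-P$. Inequalities are
between functions, almost everywhere. They are preserved under multiplication by a positive
measure.

A \emph{state} $\cS=(P_r,Q_r)_{0<r\le1}$ gives the laws, on $[0,w]$, of the messages of an
old and of a young node born at $r$. Define
\[
X_r=\eta r^{-\eta}\int_0^rt^{\eta-1}P_t\,dt,\qquad V_r=\int_r^1Q_t\,dt,\qquad
S_r^{\,q}=r^q(1-V_r)^{-q}.
\]
The last expression is a power series in $V_r$ with positive coefficients, and $V_r$ has
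mass $1-r$. Here $X_r$ is the law of the message of an old child. Averaging a compound
Poisson law over $\Gamma\sim\mathrm{Gamma}(q)$ shows that $S_r^{\,q}$ is the law of the sum
over the young children. So the sum received by a node of kind $(j,q)$ has law $X^jS^q$. We
omit the index $r$ when possible, and put
\[
\sA=X^mS^{c+1},\qquad \sB=X^{m-1}S^c,\qquad \sD=X^{m-1}S^{c+1}.
\]
The state $\Phi(\cS)=(P',Q')$ one level higher is given by
\[
\bar P'_r(f(z))=\sA_r(z),\qquad \bar Q'_r(f(z))=\sB_r(z).
\]

We will use the following facts:
\begin{equation}\label{eq:facts}
X-P\le X\bar P,\qquad \frac Sr\,g\ge g\ \text{ for }g\ge0,\qquad S-SV=r.
\end{equation}
The first holds because $XP\le P$. The other two follow from $S=r(1+V+V^2+\cdots)$.

\begin{define}[Admissible state]
A state is \emph{admissible} if it is continuous in $r$ in total variation, $\bar P_r$ and
$\bar Q_r$ are nondecreasing in $r$, and $\bar P_r\le\bar Q_r$.
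\end{define}

\begin{prop}\label{p:adm}
If $\cS$ is admissible, then $\sA_r$, $\sB_r$ and $\sD_r$ are nondecreasing in $r$, and
$\Phi(\cS)$ is admissible.
\end{prop}

\begin{proof}
We have $r\partial_rX=\eta(P-X)$ and $r\partial_rS^q=qS^q(1-SQ)$. Hence
\begin{equation}\label{eq:aging}
r\partial_r(X^jS^q)=qX^jS^q(1-SQ)-j\eta X^{j-1}S^q(X-P).
\end{equation}
Since $1-SQ\ge\bar Q\ge\bar P$, this is at least $(q-j\eta)X^jS^q\bar P$ by
\eqref{eq:facts}. In all three cases $q\ge c\ge j\eta$. Finally $\sA=\sB XS\le\sB$.
\end{proof}

We now linearize $\Phi$. A \emph{perturbation} is a pair $(\alpha_r,\beta_r)_r$ of
nonnegative functions supported on $[0,w]$. They stand for increases of $\bar X_r$ and of
$\int_r^1\bar Q_t\,dt$. The \emph{response} of a node of kind $(j,q)$ is
\begin{equation}\label{eq:resp}
F^{j,q}_r=jX^{j-1}S^q\alpha+\frac qrX^jS^{q+1}\beta .
\end{equation}
The perturbation one level higher, $T_\cS(\alpha,\beta)=(\alpha',\beta')$, is
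\begin{equation}\label{eq:T}
\alpha'_r(f(z))=\eta r^{-\eta}\int_0^rt^{\eta-1}F_t^{m,c+1}(z)\,dt,\qquad
\beta'_r(f(z))=\int_r^1F_t^{m-1,c}(z)\,dt .
\end{equation}

\begin{define}[Aging perturbation]
For an admissible state $\cS$, let $g(\cS)=(\alpha^*,\beta^*)$, where
\[
\alpha^*=\eta(X-P),\qquad \beta^*=N-\bar P,\qquad
N_r=r\bar Q_r+\int_r^1\bar Q_t\,dt=1-V_r-rQ_r .
\]
\end{define}

By admissibility, $0\le\alpha^*\le\eta$ and $\bar P\le\bar Q\le N\le1$. By
\eqref{eq:facts},
\begin{equation}\label{eq:SN}
SN/r=1-SQ .
\end{equation}
The next inequality is the core of the paper, and the place where $c\le1$ matters most.

\begin{prop}\label{p:super}
Let $c\le1$ and let $\cS$ be admissible. Then
\[
T_\cS\,g(\cS)+(0,\sigma)\le g(\Phi(\cS)),\qquad\text{where}\qquad
\sigma_r(f(z))=(\sD_r\bar X_r)(z)+\eta\int_r^1(\sB_t\bar P_t)(z)\,dt .
\]
\end{prop}

\begin{proof}
We begin with old nodes. By \eqref{eq:resp} and \eqref{eq:SN}, their response to $g(\cS)$
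is
\[
F^{m,c+1}=c\,\sD(X-P)+(c+1)\sA(1-SQ)-(c+1)\sA\frac Sr\bar P .
\]
Subtracting \eqref{eq:aging} and using \eqref{eq:facts},
\[
F^{m,c+1}-r\partial_r\sA=2c\,\sD(X-P)-(c+1)\sA\frac Sr\bar P\le(c-1)\sA\bar P\le0 .
\]
We insert this in \eqref{eq:T} and integrate by parts:
\[
\alpha'_r(f(z))\le\eta\Big(\sA_r(z)-\eta r^{-\eta}\int_0^rt^{\eta-1}\sA_t(z)\,dt\Big).
\]
The right side is the first component of $g(\Phi(\cS))$ at $f(z)$.

For young nodes, the same facts give
\begin{align*}
F^{m-1,c}&=(c-\eta)X^{m-2}S^c(X-P)+c\,\sB(1-SQ)-c\,\sB\frac Sr\bar P\\
&\le c\,\sB(1-SQ)-\eta\,\sB\bar P\ \le\ \sB-\sD Q-\eta\,\sB\bar P .
\end{align*}
By Property~\ref{p:adm} and \eqref{eq:facts},
\[
\int_r^1\sD_tQ_t\,dt\ge\sD_rV_r=\sD_r-r\sB_r=\sA_r+\sD_r\bar X_r-r\sB_r .
\]
Therefore
\[
\beta'_r(f(z))+\sigma_r(f(z))\le\int_r^1\sB_t(z)\,dt+r\sB_r(z)-\sA_r(z).
\]
This is the second component of $g(\Phi(\cS))$ at $f(z)$.
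\end{proof}

\subsection{Uniqueness}

Let $c\le1$. We show that the slack $\sigma$ forces a geometric decay. For $g\ge0$
supported on $[0,w]$, put $\|g\|=\int g$. For a positive measure $\mu$, put
$\hat\mu=\int e^{-y}\mu(dy)$, which is multiplicative in $\mu$. Since
$\lambda e^{-z}/(1+\lambda)\le|f'(z)|\le\lambda e^{-z}$,
\begin{equation}\label{eq:mass}
\frac{\lambda}{(1+\lambda)^2}\,\hat\mu\,\|g\|\le\int_0^\infty(\mu g)(z)\,|f'(z)|\,dz
\le\lambda\,\hat\mu\,\|g\| .
\end{equation}

An old node born at $r\ge1/2$ has no young child with probability $r^{c+1}\ge1/4$. So every
state in the image of $\Phi$ satisfies
\begin{equation}\label{eq:h0}
\|\bar P_r\|\ge h_0:=f(mw)/4\qquad\text{for }r\ge1/2 .
\end{equation}
If $\cS$ is admissible and satisfies \eqref{eq:h0}, then $\|\sigma_r\|\ge\sigma_0$ for all
$r$, with a constant $\sigma_0>0$. Indeed, $\hat\sB_t\ge\hat\sD_t\ge e^{-mw}/4$ for
$t\ge1/2$. For $r\le3/4$, apply \eqref{eq:mass} to the second term of $\sigma_r$. For
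$r\ge3/4$, apply it to the first term, using $\|\bar X_r\|\ge(1-(2/3)^\eta)h_0$.

Call a state \emph{regular} if it is admissible, satisfies \eqref{eq:h0}, and has
$\|\beta_r^*\|\ge\sigma_0$ for all $r$. These conditions are preserved under mixtures. By
Property~\ref{p:super}, $\Phi^2(\cS)$ is regular whenever $\cS$ is admissible, and $\Phi$
preserves regularity.

\begin{prop}\label{p:decay}
Let $c\le1$. There are constants $C$ and $\rho<1$ with the following property. Take a node
of any kind and birth time, and give its descendants at depth $k\ge1$ independent messages
drawn from a regular state. Then
\[
\E\sum_{u\text{ at depth }k}\ \sup_{y\in[0,w]}J_u(y)\le C\rho^k .
\]
\end{prop}

\begin{proof}
Let $\cS_0$ be the given state and $\cS_i=\Phi^i(\cS_0)$. For $0\le i<k$ and a perturbation
$(\alpha,\beta)$, define
\[
\Psi_i(\alpha,\beta)=\E\sum_{v\text{ at depth }k-1-i}\ \int_0^\infty
F_v(z)\,J_v(f(z))\,|f'(z)|\,dz .
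\]
Here $F_v$ is the response \eqref{eq:resp} in the state $\cS_i$, for the kind and birth
time of $v$.

\emph{Moving up one level.} Let each child $u$ of a node $v$ carry a function $g_u\ge0$ on
$[0,w]$, determined by its kind and birth time. Let $(\alpha,\beta)$ be obtained by
integrating these functions over birth times as in \eqref{eq:T}. Let $H_u$ be the sum of
the messages of the other children. For any $\phi\ge0$,
\begin{equation}\label{eq:palm}
\E\sum_u\int_0^wg_u(y)\,\phi(f(H_u+y))\,|f'(H_u+y)|\,dy
=\int_0^\infty F_v(z)\,\phi(f(z))\,|f'(z)|\,dz .
\end{equation}
Indeed, for each of the $j$ old children, $H_u$ has law $X^{j-1}S^q$. For the young
children, Mecke's formula gives a factor $\Gamma/r$, and the bias by $\Gamma$ produces
$(q/r)X^jS^{q+1}$. Take $\phi=J_v$, which does not depend on the subtree of $v$. The chain
rule then gives
\[
\Psi_i=\Psi_{i+1}\circ T_{\cS_i}\quad(i\le k-2),\qquad
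\E\sum_{u\text{ at depth }k}\int_0^wJ_u(y)\,dy
=\Psi_0\big(\1_{[0,w]},(1-r)\1_{[0,w]}\big).
\]

\emph{Comparing perturbations.} Put $\omega_v=\hat X^j\hat S^{q+1}/r$. We have
$\hat X\ge e^{-w}$ and $\hat S\ge r$, so \eqref{eq:mass} gives
\[
C^{-1}\omega_v\|\beta_r\|\le\int F_v\,|f'|\le C\omega_v(\|\alpha_r\|+\|\beta_r\|).
\]
By Property~\ref{p:path}, replacing $J_v(f(z))$ with $J_v(0)$ changes $\Psi_i$ by a bounded
factor. Hence there is a constant $C_1>1$ such that
\begin{equation}\label{eq:compare}
\Psi_i(\alpha,\beta)\le C_1\Psi_i(0,\tilde\beta)\qquad\text{whenever }\alpha,\beta\le1
\text{ and }\inf_r\|\tilde\beta_r\|\ge\sigma_0 .
\end{equation}

\emph{Decay.} Let $u_i=\Psi_i(g(\cS_i))$. By \eqref{eq:SN}, every response to an aging
perturbation is at most $j\eta+q\le3$. So $u_{k-1}\le3w$. Property~\ref{p:super} and
\eqref{eq:compare} give
\[
u_{i+1}\ge u_i+\Psi_{i+1}(0,\sigma)\ge u_i+u_{i+1}/C_1 .
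\]
Thus $u_0\le3w(1-1/C_1)^{k-1}$. As $\cS_0$ is regular, \eqref{eq:compare} with
$\tilde\beta=\beta^*$ bounds $\E\sum_u\int_0^wJ_u$ by $C_1u_0$. We conclude with
Property~\ref{p:path}.
\end{proof}

\begin{thm}\label{thm:unique}
Let $m\ge2$, $0<c\le1$ and $\lambda>0$. There are $C$ and $\rho<1$ such that
$\E\Delta_k\le C\rho^k$ for a node of any kind and birth time. Almost surely, the hard-core
model on the P\'olya point tree has a unique Gibbs measure.
\end{thm}

\begin{proof}
Each node at depth $k$ has two messages, computed from the constant assignments $0$ and $w$
at depth $k+2$. Constant states are admissible, so both messages come from regular states.
Let each node independently use the second message with probability $x$, and the first
otherwise. The resulting state is regular.

Given the tree, the mean message of the top node is a polynomial in $x$. Its derivative is
at most the conditional mean of $\sum_u\int_0^wJ_u(y)\,dy$ in absolute value. Integrating
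over $x\in[0,1]$ and applying Property~\ref{p:decay} gives $\E\Delta_{k+2}\le wC\rho^k$.

By monotonicity in $k$, almost surely $\Delta_k\to0$ at every node. So all messages have
limits that do not depend on the boundary condition. These limits determine every
finite-dimensional marginal.
\end{proof}

The limiting messages form a state fixed by $\Phi$. It is admissible, hence regular, and
Property~\ref{p:decay} applies to it.

\subsection{Non-Uniqueness}

\begin{thm}\label{thm:non}
Let $m\ge3$ and $c>m/(m-1)$. For all sufficiently large $\lambda$, we have
$\E\Delta_k\ge w/2$ at the root for every $k\ge2$. With positive probability, the P\'olya
point tree then has more than one Gibbs measure.
\end{thm}

\begin{proof}
Here constants do not depend on $\lambda$. Assign $w$ to all nodes at depth $k$. For a node
at even distance from that level, put $x=1-h/w$. For a node at odd distance, put $y=h/w$.
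We have $w-f(z)\le z$ and $f(z)\le(w-z)^++\log2$. Summing or multiplying over children,
\[
x\le\min\Big(1,\sum_uy_u\Big),\qquad
y\le\Big(1-\sum_u(1-x_u)\Big)^++\frac{\log2}w\le\prod_ux_u+\frac{\log2}w .
\]
Choose $\nu<\min(1,\eta)$ such that $p=(m-1)\nu>1$. The assumptions allow this, and $p<c$.

Suppose that $\E y\le z$ at some odd level, for all kinds and birth times. One level
higher,
\[
\E x\le\min(1,Cz/r)\le(Cz/r)^\nu .
\]
Now consider a node born at $r$, one level higher still. Each old child has
$\E x\le(Cz/r)^\nu\,\E U^{-\nu/\eta}\le C'(z/r)^\nu$, and there are at least $m-1$ of them.
If $z$ is small, young children born after time $1/2$ have $\E x\le1/2$. So the product over
the young children has mean at most $(1+1/(4r))^{-c}$ when $r\le1/2$, and at most $(4r)^c$
in all cases. Hence
\[
\E y\le C''z^pr^{c-p}+\frac{\log2}w\le C''z^p+\frac{\log2}w .
\]
Fix $z\le1/4$ so small that $C''z^p\le z/2$, and that $\E\min(1,Cz/r)\le1/4$ for the birth
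time of the root. Take $\lambda$ so large that $(\log2)/w\le z/2$. The bound $\E y\le z$
holds at the first odd level, hence at all of them.

The root thus has $\E h\le w/4$ for odd $k$, and $\E h\ge3w/4$ for even $k$. Assigning $w$
at depth $k-1$ is the same as assigning $0$ at depth $k$, so $\E\Delta_k\ge w/2$. Therefore
$\lim_k\Delta_k>0$ with positive probability. On this event, subsequential limits of the
two extreme boundary conditions are different Gibbs measures.
\end{proof}

\section{Independent Sets}\label{sec:ind}

We return to $G_n$, and assume $c\le1$ throughout.

\subsection{Sampling algorithm}

A step of the Glauber dynamics picks a uniform vertex. With probability $1/(1+\lambda)$, it
removes the vertex from the current set. Otherwise it adds the vertex, provided that no
neighbour is present. Algorithm~\ref{alg} runs this chain while slowly raising the
fugacity. It does not use the birth times.

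\begin{algorithm}
\caption{Annealed Glauber dynamics}\label{alg}
\begin{algorithmic}
\Function{Anneal}{$G_n,\lambda,T$}
 \State $I\gets\emptyset$
 \For{$i=n^2,n^2-1,\dots,0$}
  \State apply to $I$ $T$ steps of the Glauber dynamics at fugacity
  $\lambda^{(i)}=\lambda(1+1/n)^{-i}$
 \EndFor
 \State \Return $I$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:sample}
Let $m\ge2$, $0<c\le1$ and $\lambda>0$ be fixed. There is a constant $C$ such that, with
probability tending to $1$, $G_n$ has the following property. For every
$\varepsilon\in[e^{-n/C},1/2]$ and $T\ge(n/\varepsilon)^C$, the output of
Algorithm~\ref{alg} is within total variation distance $\varepsilon$ of $\pi_\lambda$.
\end{thm}

For smaller $\varepsilon$, enumerating all subsets takes time polynomial in
$1/\varepsilon$. The proof occupies the next two subsections. We first show that two
independent samples do not disagree along long paths, and then deduce that each stage of
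the algorithm mixes.

\subsection{Disagreement paths}

Fix a sequence $\psi$ satisfying Property~\ref{p:weights}. Probabilities over the graph are
conditional on $\psi$, and $n$ is large. Fix $\Lambda\ge1$ and consider fugacities
$\lambda\le\Lambda$. Constants may depend on $m$, $c$ and $\Lambda$, but not on $\lambda$ or
$\psi$.

A \emph{path} $\gamma$ is a sequence of $|\gamma|$ distinct vertices. For each consecutive
pair, it also specifies which edge of the later-born vertex joins them, and no edge is used
twice. We write $\gamma\subset G_n$ if all these edges end as specified. Let $I,I'$ be
independent samples of $\pi_\lambda$ on $G_n$. Define
\[
p_\lambda(\gamma)=\P(\text{all vertices of }\gamma\text{ lie in }I\triangle I'\mid G_n),
\qquad \cost_\lambda(\gamma)=\sum_{v\in\gamma}(1+\lambda\theta^*_v).
\]

For $0<x\le1$, put $a_v=x\theta_v+s_v/x\ge1$. An edge sent by $v$ ends at $u<v$ with
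probability $\theta_us_v/n\le a_ua_v/n$. So for any $y_v\ge0$,
\begin{equation}\label{eq:rank}
\sum_{|\gamma|=k}\P(\gamma\subset G_n)\prod_{v\in\gamma}y_v
\le n\Big(\frac mn\sum_va_v^2y_v\Big)^k .
\end{equation}
Take $x=\min(1,\lambda^{1/4})$. Using
$\theta^2e^{-\kappa\lambda\theta}\le\theta/(\kappa\lambda)$ and
Property~\ref{p:weights}(b), we get for each $\kappa>0$
\begin{equation}\label{eq:sqrt}
\sum_{|\gamma|=k}\P(\gamma\subset G_n)\prod_{v\in\gamma}\lambda e^{-\kappa\lambda\theta^*_v}
\le n\big(C_\kappa\sqrt\lambda\big)^k .
\end{equation}

We need two bounds on $p_\lambda$. The first says that hubs are rarely occupied.

\begin{prop}\label{p:hub}
There are constants $\kappa_0,\zeta_0>0$ and an event $\cG$ of probability $1-o(1)$ such
that, for $|\gamma|\le\zeta_0n$,
\[
\E[\1_\cG\,p_\lambda(\gamma)\mid\gamma\subset G_n]
\le2\prod_{v\in\gamma}\lambda e^{-\kappa_0\lambda\theta^*_v}.
\]
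\end{prop}

\begin{proof}
Let $Y$ be the set of vertices $u>n/2$ that receive no edge and whose first edge ends in
$[1,n/2]$. A positive fraction of the vertices have $u>n/2$ and $\theta_u\le4$. Each of
these belongs to $Y$ with probability bounded below. Changing one edge changes $|Y|$ by at
most $3$. By the bounded differences inequality, $\cG=\{|Y|\ge2\zeta_0n\}$ has probability
$1-o(1)$ for some $\zeta_0>0$.

For a vertex set $W$, let $Y_W$ be the set of vertices of $Y\setminus\gamma$ whose first
edge ends in $W$. A vertex of $Y$ has at most $m$ neighbours. In any induced subgraph
containing it, it is therefore occupied with probability at least
$q=\lambda(1+\Lambda)^{-m-1}$. Conditioning on the vertices of $Y_W$ one at a time,
\[
\pi_\lambda(W\subseteq I)\le\lambda^{|W|}\pi_\lambda(I\cap Y_W=\emptyset)
\le\lambda^{|W|}(1-q)^{|Y_W|}.
\]
Along a path in $I\triangle I'$, the vertices alternate between $I$ and $I'$. Hence
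$p_\lambda(\gamma)\le2\lambda^{|\gamma|}(1-q)^{|Y_\gamma|}$.

Now condition on $Y$ and on all edges except the first edges of $Y\setminus\gamma$. The
remaining edges are independent, and each ends at $v\le n/2$ with probability at least
$\theta_v/n$. On $\cG$ there are at least $\zeta_0n$ of them. So the conditional mean of
$(1-q)^{|Y_\gamma|}$ is at most $\exp(-q\zeta_0\sum_{v\in\gamma}\theta^*_v)$.
\end{proof}

The second bound brings in the tree. Cut $\gamma$ into consecutive \emph{blocks} of
$\ell\ge6$ vertices, leaving a shorter remainder. A block is \emph{tame} if all its vertices
are $\delta$-tame.

Consider a path $v_0,\dots,v_{\ell-1}$ in a tree. The \emph{side trees} are the subtrees
that hang off its interior vertices $v_1,\dots,v_{\ell-2}$. Assign arbitrary messages in
$[0,w]$ at depth $K$ in the side trees. Let $\lambda_i^-\le\lambda_i^+$ be the extreme
values of the fugacity that they induce at $v_i$, as in Property~\ref{p:path}. Let $Z^-$ be
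the partition function of the interior with fugacities $\lambda_i^-$, and set
\[
W_K=\min\Big(1,\ 2(1+\lambda)^4\,\frac{\lambda_1^+\cdots\lambda_{\ell-2}^+}{(Z^-)^2}\Big).
\]
Condition both $I$ and $I'$ on everything outside the interior and the first $K$ levels of
the side trees. The interior then lies in $I\triangle I'$ with probability at most $W_K$.
Indeed, there are two alternating patterns. Moreover, $v_0$ and $v_{\ell-1}$ can forbid at
most two interior vertices, which divides each partition function by at most
$(1+\lambda)^2$.

For a tame block $b$, let $\bar W(b)$ be the mean of $W_K$ when the side trees are drawn as
in the P\'olya point tree. Here each interior vertex keeps its birth time and strength, and
has one old child for each edge that it sends outside $b$. For a given order of the birth
times, $\bar W$ is continuous in the birth times, the strengths and $\lambda$.

\begin{prop}\label{p:local}
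Given $\ell$, $K$, $\delta$ and $\xi\in(0,1)$, there is $\zeta>0$ such that, for
$|\gamma|\le\zeta n$,
\[
\E[p_\lambda(\gamma)\mid\gamma\subset G_n]\le\prod_{b\text{ tame}}(\bar W(b)+\xi).
\]
\end{prop}

\begin{proof}
Choose $M\ge1/\delta$ such that, for every tame block, the following holds on the P\'olya
point tree with probability at least $1-\xi/4$: the block and the first $K+1$ levels of its
side trees have at most $M$ nodes, and all of them are $(1/M)$-tame.

Process the tame blocks in order. For each one, explore its side trees in $G_n$ to depth
$K+1$, testing one edge at a time. Stop as soon as a new edge leads to a vertex that lies
on $\gamma$, has been seen before, or is not $(1/M)$-tame. Stop also when more than $M$
vertices have been found. If we stop at a vertex of a later tame block, that block is
skipped when its turn comes. Define
\[
W^*_b=\begin{cases}
W_K&\text{if the exploration of $b$ is completed,}\\
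1/\xi&\text{if it stops at a vertex of a tame block,}\\
1&\text{if it stops for another reason,}\\
\xi&\text{if $b$ is skipped.}
\end{cases}
\]
A completed exploration finds a tree that avoids the rest of $\gamma$. We can therefore
apply the bound $W_K$ to the completed blocks one after another. Each skipped block is
matched by a distinct factor $1/\xi$. Hence $p_\lambda(\gamma)\le\prod_bW_b^*$.

It remains to show that $W_b^*$ has conditional mean at most $\bar W(b)+\xi$, given the
earlier explorations. This is clear for a skipped block. Otherwise, no edge outside
$\gamma$ has been found at a vertex of $b$. Below, implied constants depend on $M$.

Only $O(\zeta n)$ edges have been revealed, and the others are still independent. Each of
them is conditioned to avoid at most $O(\zeta n)$ vertices, all $(1/M)$-tame. This
multiplies its remaining probabilities by $1+O(\zeta)$. Any given edge between two
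$(1/M)$-tame vertices has probability $O(1/n)$. So the exploration meets a $(1/M)$-tame
vertex that is on $\gamma$ or already seen with probability $O(\zeta)+o(1)$.

Outside this event, the exploration expands at most $M$ vertices, all $(1/M)$-tame. By the
discussion around \eqref{eq:dict}, the law of the shape it finds is within $O(\zeta)+o(1)$
of the law for the same stopped exploration of the P\'olya point tree. The conditional mean
of $W_b^*$ is thus at most $\bar W(b)+\xi/4+(O(\zeta)+o(1))/\xi$. It suffices to take
$\zeta$ small.
\end{proof}

\begin{prop}\label{p:paths}
There are constants $\kappa_1,\zeta,C>0$ such that, for all $\lambda\le\Lambda$ and
$k\le\zeta n$,
\[
\E\Big[\1_\cG\sum_{\gamma\subset G_n,\,|\gamma|=k}
p_\lambda(\gamma)\,e^{\kappa_1\cost_\lambda(\gamma)}\Big]\le Cn .
\]
\end{prop}

\begin{proof}
Take $\kappa_1\le\min(1,\kappa_0/2)$. For $\lambda$ below a small constant $\lambda_{\min}$,
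the claim follows from Property~\ref{p:hub} and \eqref{eq:sqrt}. By compactness, it now
suffices to treat a neighbourhood of a given $\lambda\in[\lambda_{\min},\Lambda]$.

Put $\kappa=\kappa_0\lambda_{\min}$, and let $\rho$ be the rate in Property~\ref{p:decay}.
Choose $\vartheta\in(0,1)$, and then $\kappa_1\le\vartheta\kappa/(2\Lambda)$, so small that
\begin{equation}\label{eq:choice}
e^{\kappa_1}\rho^{1-\vartheta}\big(\Lambda A(\kappa/2)\big)^\vartheta<1 .
\end{equation}

\emph{Reduction to one block.} We use the bound of Property~\ref{p:hub} with exponent
$\vartheta$, and that of Property~\ref{p:local} with exponent $1-\vartheta$. For the edges
between blocks we use the bound $a_ua_v/n$, with $a_v=\theta_v+s_v$. Set
$e_v=e^{-\vartheta\kappa\theta^*_v/2}$. For a path $b=(v_0,\dots,v_{\ell-1})$, set
\[
\nu(b)=\frac mn\,a_{v_0}e_{v_0}\,\P(b\subset G_n)\,a_{v_{\ell-1}}e_{v_{\ell-1}} .
\]
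The sum over $\gamma$ then factorizes. It is at most $C_\ell\,nB^{\lfloor k/\ell\rfloor}$,
where $C_\ell$ accounts for the remainder and
\[
B=(e^{\kappa_1}\Lambda^\vartheta)^\ell\sum_b\nu(b)\,\tilde W(b)^{1-\vartheta}
\prod_{i=1}^{\ell-2}e_{v_i}.
\]
Here $\tilde W=\bar W+\xi$ on tame blocks, and $\tilde W=1$ on the others. We must arrange
that $B\le1$.

\emph{Blocks that are not tame.} Bound every edge as in \eqref{eq:rank}. For fixed $\ell$,
Property~\ref{p:weights}(b) shows that these blocks contribute at most $1/4$ to $B$ once
$\delta$ is small.

\emph{Tame blocks.} By H\"older's inequality, their sum is at most
$\Sigma_1^{1-\vartheta}\Sigma_2^\vartheta$, where
\[
\Sigma_1=\sum_{b\text{ tame}}\nu(b)(\bar W(b)+\xi),\qquad
\Sigma_2=\sum_b\nu(b)\prod_{i=1}^{\ell-2}e^{-\kappa\theta_{v_i}^*/2}
\le A(\vartheta\kappa/2)^2A(\kappa/2)^{\ell-2}.
\]
The sum $\Sigma_1$ is an integral against the empirical measure of
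Property~\ref{p:weights}(a), with a bounded and almost everywhere continuous integrand. By
\eqref{eq:dict} and Mecke's formula, it converges to
\[
m\,\E\sum a_{v_0}e_{v_0}\,(W_K+\xi)\,a_{v_{\ell-1}}e_{v_{\ell-1}},
\]
where the sum runs over the tame paths that descend from the root $v_0$ of the P\'olya
point tree.

The expected number of tame paths is finite, and their weights are bounded. Let
$K\to\infty$ and $\xi\to0$. By Theorem~\ref{thm:unique}, $\lambda_i^+$ and $\lambda_i^-$
have a common limit. By Property~\ref{p:path}, the limit of $W_K$ is then at most
$2(1+\lambda)^4J_{v_{\ell-1}}(0)$, where $J$ is computed in the subtree of $v_1$ with the
limiting messages.

We can now drop the tameness condition. The quantity $J$ does not depend on the strength of
$v_{\ell-1}$. Given the kind and birth time of that node, the mean of
$a_{v_{\ell-1}}e_{v_{\ell-1}}$ is uniformly bounded. Indeed, for old birth times
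$\theta e^{-\vartheta\kappa\theta/2}$ is bounded, while $s=r^{-\eta}$ and
$\E e^{-\vartheta\kappa\theta/2}=O(r^c)$, with $\eta\le c$. For the other birth times, $s$
and $\E\theta$ are bounded. Also, $\E[a_{v_0}e_{v_0}\deg(v_0)]$ is finite, since the
conditional mean of the degree is $O(1+\theta)$.

Property~\ref{p:decay}, applied at $v_1$, therefore gives
$\limsup_n\Sigma_1\le C'\rho^\ell$ for $K$ large and $\xi$ small. The constant $C'$ does not
depend on $\ell$ or $\delta$. By \eqref{eq:choice}, the tame blocks contribute at most $1/4$
to $B$ when $\ell$ is large.

We choose, in this order, $\ell$, $\delta$, $K$, $\xi$, and finally $\zeta\le\zeta_0$ from
Property~\ref{p:local}. In $B$, only $\bar W$ depends on the fugacity. It is uniformly
continuous, so $B\le1$ on a neighbourhood of $\lambda$ for all large $n$.
\end{proof}

\subsection{Canonical paths}

The next property holds on any graph with $n$ vertices. Let $M_\lambda$ be the transition
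matrix of the Glauber dynamics. Its Dirichlet form is
\[
\cE(g)=\frac1{n(1+\lambda)}\sum_{H,v}\pi_\lambda(H+v)\big(g(H+v)-g(H)\big)^2,
\]
where the sum is over the pairs such that $v\notin H$ and $H+v$ is independent.

\begin{prop}\label{p:wpi}
Let $\mathcal F$ be a family of paths of the graph. Let $p$ be the probability that
$I\triangle I'$ contains a path outside $\mathcal F$. For every $g$ with values in $[0,e]$,
\[
\Var_{\pi_\lambda}g\le e^2p+n^2(1+\lambda)
\Big(\sum_{\gamma\in\mathcal F}\lambda^{|\gamma|-1}\Big)\,\cE(g).
\]
\end{prop}

\begin{proof}
Write $\Var g=\frac12\E(g(I)-g(I'))^2$. The exceptional pairs contribute at most $e^2p$.
For any other pair, run a depth-first search of the graph induced on $I\triangle I'$,
breaking ties by a fixed order. Its stack is always a path $\gamma\in\mathcal F$.

At any time, let $H$ be the set that contains $I\cap I'$, agrees with $I'$ on finished
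vertices, agrees with $I$ on unvisited vertices, and avoids the stack. Define $H'$ by
exchanging $I$ and $I'$. No edge joins a finished vertex to an unvisited one, so both sets
are independent. Moreover
\[
\pi_\lambda(I)\pi_\lambda(I')=\lambda^{|\gamma|}\pi_\lambda(H)\pi_\lambda(H').
\]
The set $H$ goes from $I$ to $I'$ in at most $n$ moves. A move occurs when a vertex of $I$
is pushed or a vertex of $I'$ is popped. It is a transition between $H$ and $H+v$, where
$H$ and $\gamma$ are taken at the moment when $v$ is on top of the stack.

Given $H$, $H'$, $\gamma$ and the type of the move, we can recover the pair. Indeed,
$I\cap I'=H\cap H'$ and $I\triangle I'=(H\triangle H')\cup\gamma$. Running the search again
identifies the finished vertices. The vertices of $\gamma$ alternate between $I$ and $I'$,
and the type of the move tells us which set contains $v$.

Summing over $H'$, the pairs that use a given transition have total probability at most
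$2\pi_\lambda(H+v)\sum_{\gamma\in\mathcal F}\lambda^{|\gamma|-1}$. The Cauchy--Schwarz
inequality along each sequence of moves concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Take $\Lambda=\max(1,\lambda)$. By \eqref{eq:sqrt}, there is $C_2\ge1$ such that, for every
$k\ge1$ and every fugacity $\mu\le\Lambda$,
\[
\E\sum_{\gamma\subset G_n,\,|\gamma|=k}\mu^{k-1}e^{-\cost_\mu(\gamma)}\le nC_2^k .
\]
The case $k=1$ is immediate, and for $k\ge2$ the factor $\mu^{k/2-1}$ is at most
$\Lambda^{k/2}$.

Sum this bound, divided by $C_2^k$, over $k\le n$ and over the $n^2+1$ fugacities
$\mu=\lambda^{(i)}$. Sum the bound of Property~\ref{p:paths} in the same way, over
$k\le\zeta n$. By Markov's inequality, both random sums are at most $n^5$ with probability
$1-o(1)$. This holds for almost every $\psi$, hence also without conditioning. Fix such a
graph.

Let $L\le\zeta n-1$. At stage $i$, let $\mathcal F$ be the family of paths of cost at most
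$L$. Each vertex costs at least $1$. So a path of cost more than $L$ has an initial segment
of cost more than $L$ with at most $L+1$ vertices. We obtain
\[
p\le n^5e^{-\kappa_1L},\qquad
\sum_{\gamma\in\mathcal F}(\lambda^{(i)})^{|\gamma|-1}\le n^5(eC_2)^L .
\]
Property~\ref{p:wpi} gives $\Var g\le e^2p+\Theta\,\cE(g)$, with
$\Theta=n^7(1+\Lambda)(eC_2)^L$.

Suppose that stage $i$ starts exactly from $\pi_{\lambda^{(i+1)}}$. The density $g_0$ of
this law with respect to $\pi_{\lambda^{(i)}}$ is at most $(1+1/n)^n\le e$. The same is true
of the density $g_t=M_{\lambda^{(i)}}^tg_0$ after $t$ steps. The transition matrix is an
average of orthogonal projections, so $\Var g_{t+1}\le\Var g_t-\cE(g_t)$. It follows that
\[
\Var g_T\le e^2\big(p+e^{-T/\Theta}\big).
\]
The total variation error of the stage is at most $\sqrt{\Var g_T}$.

These errors add up over the stages. The empty set is within $n\lambda2^{-n}$ of
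$\pi_{\lambda^{(n^2)}}$. Take $L=C_3\log(n/\varepsilon)$ with $C_3$ large. For $C$ large
enough, $\varepsilon\ge e^{-n/C}$ implies $L\le\zeta n-1$, and $T\ge(n/\varepsilon)^C$ makes
the total error at most $\varepsilon$.
\end{proof}

\subsection{Consequences}

\begin{cor}
Let $m\ge2$ and $0<c\le1$. Each of the following holds with high probability over $G_n$.
\begin{enumerate}
\item[(a)] For fixed $\lambda$, there is an FPRAS for $Z_\lambda$.
\item[(b)] For fixed $\varepsilon>0$, Algorithm~\ref{alg} with a suitable constant fugacity
and polynomial $T$ returns, with probability $1-o(1)$, an independent set of at least
$1-\varepsilon$ times the maximum size.
\end{enumerate}
\end{cor}

\begin{proof}
The proof of Theorem~\ref{thm:sample} gives a sampler at every stage. The ratio
$Z_{\lambda^{(i)}}/Z_{\lambda^{(i+1)}}$ is the mean of $(1+1/n)^{|I|}\in[1,e]$ under
$\pi_{\lambda^{(i+1)}}$. Also $Z_{\lambda^{(n^2)}}=1+O(n2^{-n})$. Estimating the $n^2$
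ratios by empirical means gives (a), with enumeration for exponentially small errors.

Greedy colouring in order of birth shows that the maximum size is at least $n/(m+1)$. At
$\lambda=4^{(m+1)/\varepsilon}$, the sets that are too small have total probability at most
$2^n\lambda^{-\varepsilon n/(m+1)}=2^{-n}$. This gives (b).
\end{proof}

Finally, we return to the bounding chain of \cite{H04,VBB15}. It keeps a set $B$ of vertices
known to be occupied and a set $D$ of undetermined vertices, starting with all vertices in
$D$. Write $U=B\cup D$. A removal event at $v$ takes $v$ out of $U$. After an addition
event, $v\in B$ if it has no neighbour in $U$, and $v\in U$ if it has no neighbour in $B$.
When the chain is run from the past, it gives the coordinates outside $D$ of an exact
sample.

\begin{cor}\label{cor:cftp}
Let $m\ge2$, $0<c\le1$, $\lambda>0$ and $\varepsilon>0$. There is $T$ such that, for large
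$n$, the bounding chain on $G_n$ satisfies $\E|D|\le\varepsilon n$ after $Tn$ events. The
expectation is over the graph and the events.
\end{cor}

\begin{proof}
Choose $k$ such that $\E\Delta_k\le\varepsilon/4$ at the root. By local convergence, there
is $M$ such that the ball of radius $k+1$ around a uniform vertex $v$ is a tree with at most
$M$ nodes, except with probability $\varepsilon/4$.

Keeping the boundary of this ball in $D$ forever can only enlarge $D$ inside it. Now read
$B$ on the even levels and $U$ on the odd levels, and then the reverse. As in \cite{HN98},
this gives two Glauber dynamics on the ball, with the two extreme boundary conditions. The
probability that $v\in D$ is the difference of their marginals at $v$. For $T$ large in
terms of $M$, it is at most $\Delta_k+\varepsilon/4$. Averaging over $v$ concludes the
proof.
\end{proof}

Skipping passive events, as in \cite{VBB15}, follows the same trajectory with no more
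events.

\section{Conclusions}\label{sec:concl}

On preferential attachment graphs with $\tau\le2+1/m$, the hard-core model has no phase
transition in the local limit, and it can be sampled approximately in polynomial time at
every fixed fugacity. For $m\ge3$, the exponent up to which uniqueness holds at all
fugacities lies between $2+1/m$ and $2+1/(m-1)$. Closing this gap, and settling the
Barab\'asi--Albert model with $m=2$, would require a different supersolution. It also
remains open whether the bounding chain coalesces completely in polynomial time when
$\tau\le2+1/m$, and whether the exponent of the running time can be made independent of
$\lambda$.

\end{document}
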